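# Neural Scaling Laws at Finite Size: Exact Solution of a Random Feature Model Beyond the Planar Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random feature model of Maloney, Roberts and Sully is a standard testing ground for neural scaling laws. Zhang computed its expected test loss for every ridge parameter in the planar limit, where the numbers $N$ of features and $T$ of training samples are large. We compute it exactly at finite size, for every data spectrum, ridge parameter, teacher and level of label noise. The answer is a threefold integral of a sum of nonnegative terms. From it we prove that the true loss is the planar loss times a universal Bessel factor, up to a relative error of sharp order $1/V$. Here $V$ is an explicit effective size, comparable to $\min(N,T)$ for power-law data. The estimate is uniform through the double descent peak, where the planar formula fails at leading order.

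## 1. Introduction

The test loss of a trained network often falls as a power of the model size $N$ or the data set size $T$ [1]. Such laws are fitted on small systems and extrapolated to large ones, so a theory of them should say what happens at finite size.

Maloney, Roberts and Sully [2] reproduced these laws in a Gaussian random feature model, which they solved at large $N,T$ and vanishing ridge parameter $\gamma$. Zhang [3] summed the planar diagrams for all $\gamma$. That work deduced the scaling of the optimally regularized loss and explained the symmetry $N\leftrightarrow T$, but did not estimate the nonplanar diagrams.

Leading-order formulas for general teachers appear in Refs. [4–6]. The closest rigorous result is due to Defilippis, Loureiro and Misiakiewicz [7], building on Ref. [8]; see also Ref. [9]. It gives a relative error $\widetilde O(N^{-1/2}+T^{-1/2})$, under conditions on the spectrum and teacher, with prefactors that diverge as $\gamma\to0$. Unlike our results, it holds with high probability and allows some non-Gaussian features.

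Other work treats finite-width corrections at fixed design and fixed ridge [10], feature-learning corrections at leading order in size [11], and exact risks for a determinantal surrogate design [12]. At $\gamma=0$ the model is the generalized Nyström approximation, whose sharp worst-case error is known [13]. We know of no earlier exact solution of the model for general spectra.

This paper has two main results.

* **Theorem 1** evaluates the expected test loss for all $N,T\ge2$, all $\gamma>0$, every spectrum and every teacher. No limit is taken.
* **Theorem 2** shows that, with an absolute implied constant,
$$\langle\widehat{\mathcal L}\rangle=\widehat{\mathcal L}_{\rm planar}\cdot\Psi\cdot\bigl(1+O(1/V)\bigr).$$
The explicit factor $\Psi$ tends to $1$ away from the double descent peak. As $\gamma\to0$, it tends to $\pi/2$ if $N=T$ and diverges logarithmically if $|N-T|=1$.

Our starting point, multiplying and dividing by a determinant, comes from the supersymmetry method [14]. That method has given exact eigenvalue densities of real correlated Wishart matrices [15, 16]. Bessel expressions similar to $\Psi$ occur in the chiral orthogonal ensemble [17]. Here we use only commuting variables, and we arrange the answer so that its terms are nonnegative. Positivity is what makes the estimates uniform.

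Sec. 2 defines the model, Sec. 3 solves it, and Sec. 4 takes the large-size limit. Sec. 5 draws consequences for scaling laws, Sec. 6 treats duality, and Sec. 7 concludes. Label noise is included in App. A.

## 2. Model

The $T$ columns of $x\in\mathbb R^{M\times T}$ and a test point $\widehat x$ are independent $\mathcal N(0,\Lambda)$ vectors, with $\Lambda=\operatorname{diag}(\lambda_I)$ and $\lambda_I\ge0$. The labels are $y=wx$ for a row vector $w$; losses for several labels simply add. The features are $\varphi=ux$, where $u\in\mathbb R^{N\times M}$ has independent $\mathcal N(0,\sigma_u^2/M)$ entries. The student and its test loss are
$$\theta=y\varphi^{\mathsf T}(\gamma+\varphi\varphi^{\mathsf T})^{-1},\qquad \widehat{\mathcal L}=\tfrac12(\theta u\widehat x-w\widehat x)^2 .$$
We allow any fixed $w$. Refs. [2, 3] average over independent $w_I\sim\mathcal N(0,\sigma_w^2/M)$, which we call the *isotropic teacher*. Throughout, $n=\min(N,T)\ge2$ and $\nu=|N-T|$.

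Write $x=\Lambda^{1/2}Z$ and $u=\sigma_uU^{\mathsf T}/\sqrt M$, with $U,Z$ standard Gaussian. Set
$$\mu_I=\frac{\sigma_u^2\lambda_I}{M\gamma},\quad A=\operatorname{diag}(\sqrt{\mu_I}),\quad \Phi=U^{\mathsf T}AZ,\quad H=\Phi^{\mathsf T}(1+\Phi\Phi^{\mathsf T})^{-1},$$
and $W_1=UU^{\mathsf T}$, $W_2=ZZ^{\mathsf T}$. Averaged over $\widehat x$, the loss is $\frac12\|w\Lambda^{1/2}\mathcal G\|^2$, where
$$\mathcal G=1-ZHU^{\mathsf T}A=(1+W_2AW_1A)^{-1}.\tag{1}$$
Changing the sign of the same row of $U$ and $Z$ shows that $\langle\mathcal G\mathcal G^{\mathsf T}\rangle$ is diagonal. Therefore
$$\langle\widehat{\mathcal L}\rangle=\frac12\sum_I\lambda_Iw_I^2\,\mathcal E_I,\qquad \mathcal E_I=\sum_J\langle\mathcal G_{IJ}^2\rangle ,\tag{2}$$
and it suffices to compute the mode errors $\mathcal E_I$.

The spectrum will enter through the functions
$$p_I(\xi)=\frac1{1+\mu_I\xi},\quad \pi_I=1-p_I,\quad \rho=\sum_I\pi_I,\quad f=\prod_Ip_I^{1/2},\quad f_I=p_If .$$
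To state the planar answer, let $\xi_*>0$ be the unique solution of $\xi=(N-\rho(\xi))(T-\rho(\xi))$ with $\rho(\xi)<n$. Evaluating all functions at $\xi_*$, put
$$a=N-\rho,\quad b=T-\rho,\quad \Delta=a+b,\quad \omega=\frac{ab}{\Delta},\quad v_I=p_I\pi_I,\quad v=\sum_Iv_I,\quad V=v+\omega .\tag{3}$$
Note that $V\le n$ and $V\le a+v$. The leading-order formula of Refs. [5–7] is
$$\mathcal E_I^{\rm pl}=\frac{T\,p_I\,(p_Ia+v)}{V\Delta}.\tag{4}$$
For the isotropic teacher it gives
$$\widehat{\mathcal L}_{\rm planar}=\frac{\sigma_w^2\gamma}{2\sigma_u^2}\,\frac{NT}{ab\,(a+b+ab/v)} .$$
This is the main result of Ref. [3], in whose notation $a=\gamma N\langle q\rangle$ and $b=\gamma T\langle Q\rangle$.

## 3. Solution

We assume $\mu_I>0$ for all $I$ until the end of this section.

### 3.1 Auxiliary variables

Let $D=\det(1+\Phi\Phi^{\mathsf T})$. Then
$$G=D\mathcal G=\operatorname{adj}(1+W_2AW_1A)$$
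is a polynomial in $U,Z$. For standard Gaussian $X\in\mathbb R^{N\times2}$ and $Y\in\mathbb R^{T\times2}$, integrating first over $Y$ and then over $X$ gives
$$\mathbb E\,e^{i\operatorname{tr}X^{\mathsf T}\Phi Y}=1/D,\qquad \mathbb E\,e^{i\operatorname{tr}X^{\mathsf T}\Phi Y}\,YX^{\mathsf T}=2iH/D .$$
Hence
$$\mathcal G\mathcal G^{\mathsf T}=G\;\mathbb E\Bigl[e^{i\operatorname{tr}X^{\mathsf T}\Phi Y}\bigl(1+\tfrac i2ZYX^{\mathsf T}U^{\mathsf T}A\bigr)^{\mathsf T}\Bigr].$$
The integrand is a polynomial times a phase, so we may average over $U,Z$ first.

Let $\xi_1,\xi_2$ be the nonzero squared singular values of $YX^{\mathsf T}$, in random order. Multiplying $U$ and $Z$ on the right by orthogonal matrices preserves their law and leaves $G$ fixed. We may therefore take $YX^{\mathsf T}$ diagonal. The phase becomes $\chi_1\chi_2$, where
$$\chi_c=\exp\bigl(i\sqrt{\xi_c}\,u_c^{\mathsf T}Az_c\bigr)$$
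and $u_c,z_c$ are the $c$-th columns of $U,Z$. The two singular values contribute equally to the term containing $YX^{\mathsf T}$, so
$$\mathcal E_I=\mathbb E\,\Bigl\langle\chi_2\sum_JG_{IJ}\,\frac{\partial}{\partial z_{1J}}(z_{1I}\chi_1)\Bigr\rangle .\tag{5}$$

We next find the law of $\xi_1,\xi_2$, which are the eigenvalues of $X^{\mathsf T}X\,Y^{\mathsf T}Y$. Positive $2\times2$ matrices $P$ of determinant one form a hyperbolic plane. If $P$ has eigenvalues $e^{\pm\psi}$, the $SL_2$-invariant measure $dP$ has radial part $\sinh\psi\,d\psi$. Inversion preserves both $dP$ and the trace. By invariance, a positive matrix $B$ with determinant $m^2$ satisfies
$$\int e^{-\operatorname{tr}(BP)/2}\,dP=\int_0^\infty e^{-m\cosh\psi}\sinh\psi\,d\psi=e^{-m}/m .$$

Write $X^{\mathsf T}X=\beta_1P_1$ and $Y^{\mathsf T}Y=\beta_2P_2^{-1}$. Their Wishart law is proportional to
$$\beta_1^{N-1}\beta_2^{T-1}e^{-\operatorname{tr}(\beta_1P_1+\beta_2P_2)/2}\,d\beta_1\,d\beta_2\,dP_1\,dP_2 .$$
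Substitute $P_2=P_1^{1/2}PP_1^{1/2}$ and integrate over $P_1$, using $B=\beta_1+\beta_2P$. We obtain
$$\xi_{1,2}=\beta_1\beta_2e^{\pm\psi},\qquad m^2=\beta_1^2+\beta_2^2+2\beta_1\beta_2\cosh\psi,\tag{6}$$
with probability law
$$\frac{\beta_1^{N-1}\beta_2^{T-1}}{2\,(N-2)!\,(T-2)!}\,\frac{e^{-m}}m\,|\sinh\psi|\;d\beta_1\,d\beta_2\,d\psi\qquad(\beta_1,\beta_2>0,\ \psi\in\mathbb R).\tag{7}$$
The normalization follows from $m\,dm=\beta_1\beta_2\sinh\psi\,d\psi$. Equivalently, $\beta_1$, $\beta_2$ and $m-\beta_1-\beta_2$ are independent gamma variables of shapes $N-1$, $T-1$ and $1$. From now on $\mathbb E$ refers to (7).

We will need one integration by parts. Define
$$\mathcal D_k=N+T-1-k+2\xi_2\partial_{\xi_2},\qquad h_k=\frac{N+T}2-1-k+\frac{m+1}2\Bigl(1+\frac{\xi_2-\xi_1}{m^2}\Bigr).\tag{8}$$
On functions of $\xi_1,\xi_2$ we have $2\xi_2\partial_{\xi_2}=\frac12(\beta_1\partial_{\beta_1}+\beta_2\partial_{\beta_2})-\partial_\psi$. Also $\partial_\psi m=(\xi_1-\xi_2)/2m$. Thus, for smooth $\Theta(\xi_1,\xi_2)$ with $\Theta$ and $\xi_c\partial_{\xi_c}\Theta$ bounded,
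$$\mathbb E\,\mathcal D_k\Theta=\mathbb E\Bigl(h_k+\frac{\xi_1+\xi_2}{\xi_1-\xi_2}\Bigr)\Theta .\tag{9}$$
The last fraction is $\coth\psi$, which is integrable against (7).

### 3.2 The first pair of columns

Put $z=z_1$ and $\eta=Au_1$. Each of these vectors enters $1+W_2AW_1A$ through a rank-one term. By the Sherman–Morrison formula, $\operatorname{adj}(B+cd^{\mathsf T})-\operatorname{adj}B$ is linear in $cd^{\mathsf T}$, annihilates $c$ on the right, and annihilates $d^{\mathsf T}$ on the left. So $G$ is affine in each of $zz^{\mathsf T}$ and $\eta\eta^{\mathsf T}$, and
$$Gz=G|_{z=0}\,z,\qquad \eta^{\mathsf T}G=\eta^{\mathsf T}\,G|_{\eta=0}.\tag{10}$$

The first identity shows that $\sum_J(z_J-\partial_{z_J})G_{IJ}$ is a linear form $\sum_Jl_Jz_J$. Integrating by parts twice, for a smooth function $\Theta(z)$ of moderate growth,
$$\Bigl\langle\sum_JG_{IJ}\,\partial_J\Theta\Bigr\rangle_z=\sum_Jl_J\langle\partial_J\Theta\rangle_z .$$
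Taking $\Theta=z_J$ identifies $l_J=\langle G_{IJ}\rangle_z$. The average over $z$ in (5) therefore factorizes exactly. Its second factor is
$$\langle\partial_J(z_I\chi_1)\rangle_z=(\delta_{IJ}-\xi_1\eta_I\eta_J)\,e^{-\xi_1|\eta|^2/2}.$$
The exponential produces a factor $f(\xi_1)$ and changes the variance of $\eta_K$ to $\mu_Kp_K(\xi_1)$.

Let $G^0$ be the constant term of $G$ as a polynomial in $\eta$, and $G^{KL}$ the coefficient of the monomial $\eta_K\eta_L$. In column $J$ of the second identity in (10), the coefficient of $\eta_I^2\eta_J$ gives
$$G_{II}^{II}=0,\qquad G_{IJ}^{IJ}=-G_{JJ}^{II}\quad(J\ne I).$$
The average over $\eta$ consequently involves only diagonal entries of $G$:
$$\mathcal E_I=\mathbb E\Bigl[f_I(\xi_1)\Gamma_I+\sum_{K\ne I}\mu_Kf_K(\xi_1)\bigl(p_I(\xi_1)\Gamma_I^K+\pi_I(\xi_1)\Gamma_K^I\bigr)\Bigr].\tag{11}$$
Here $\Gamma_I=\langle\chi_2G^0_{II}\rangle$ and $\Gamma_I^K=\langle\chi_2G^{KK}_{II}\rangle$. In these averages $z_1$ is an ordinary standard Gaussian column.

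### 3.3 The remaining columns

To find all the $\Gamma$'s at once, give the coordinates of $u_1$ arbitrary variances $d_K$. Then
$$\langle\chi_2G_{II}\rangle=\Gamma_I+\sum_Kd_K\mu_K\Gamma_I^K .$$
For a set $R$ of latent indices, write $k=|R|$, $\mu_R=\prod_{K\in R}\mu_K$, and
$$n_R=N-1-k+\sum_{K\in R}d_K,\qquad c_k=(N-1)_k\,(T-1)_k,$$
where $(\cdot)_k$ is the falling factorial. In particular, $c_k=0$ for $k\ge n$.

The entry $G_{II}$ is a principal minor. By the Cauchy–Binet formula,
$$G_{II}=\sum_{S\not\ni I}\ \sum_{|S'|=|S|}\sqrt{\mu_S\mu_{S'}}\;\det(W_2)_{S,S'}\det(W_1)_{S',S}.\tag{12}$$
Write $W_1=W_1'+u_2u_2^{\mathsf T}$ and $W_2=W_2'+z_2z_2^{\mathsf T}$. Nonprincipal minors of $W_1'$ and $W_2'$ have mean zero by sign symmetry. For principal minors, Cauchy–Binet gives
$$\langle\det(W_1')_{R,R}\rangle=\frac{(N-1)_k\,n_R}{N-1},\qquad \langle\det(W_2')_{R,R}\rangle=(T-1)_k .$$

The weight $\chi_2$ factorizes over latent indices and has mean $f(\xi_2)$. After dividing by this mean, the moments we need are
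$$\langle u_{2J}^2\rangle=\langle z_{2J}^2\rangle=p_J,\qquad \langle u_{2J}z_{2J}\rangle=i\sqrt{\mu_J\xi_2}\,p_J,\qquad \langle u_{2J}^2z_{2J}^2\rangle=p_J^2-2p_J\pi_J,$$
with all functions evaluated at $\xi_2$.

Expand both minors in (12) in their rank-one terms. Apart from the common factor $f(\xi_2)/(N-1)$, the terms containing neither $u_2$ nor $z_2$ give $\sum_{R\not\ni I}c_k\mu_Rn_R$. In the others, write $S=R\cup\{J\}$ and extract $c_k\mu_R\mu_Jp_J$. There are three cases.

* Terms with $S'=S$ containing only $z_{2J}^2$ give $(N-1-k)(n_R-1+d_J)$.
* Terms with $S'=S$ containing $u_{2J}^2$ give $n_R\bigl(T-1-k+\sum_{K\in S}p_K-2\pi_J\bigr)$.
* Terms with $S'=R\cup\{K\}\ne S$ give $-n_R\sum_{K\notin S}\pi_K$.

The last two add up to $n_R(T-\rho-2\pi_J)$. Since $2\xi\partial_\xi f_J=-(\rho+2\pi_J)f_J$, we find
$$(N-1)\langle\chi_2G_{II}\rangle=\sum_{R\not\ni I}c_k\mu_R\Bigl[n_RB_{R\cup I}+(N-1-k)\sum_{J\notin R\cup I}(d_J-1)\mu_Jf_J(\xi_2)\Bigr],\tag{13}$$
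where $R\cup I$ means $R\cup\{I\}$ and
$$B_S=f(\xi_2)+\sum_{J\notin S}\mu_J\,\mathcal D_{|S|-1}f_J(\xi_2).$$

### 3.4 Result

Insert (13) into (11). The first term of (13) contributes to $\Gamma_I^K$ symmetrically in $I$ and $K$. Since $p_I+\pi_I=1$, its contribution to $(N-1)\mathcal E_I$ is
$$\sum_{R\not\ni I}c_k\mu_R\,\mathbb E\Bigl[(N-1-k)f_I(\xi_1)+\sum_{K\in R}f_K(\xi_1)\Bigr]B_{R\cup I}.\tag{14}$$
For each pair $R,J$, the second term contributes $c_k\mu_R\mu_J(N-1-k)$ times the mean of
$$-f_I(\xi_1)f_J(\xi_2)+f_J(\xi_1)\bigl[p_I(\xi_1)f_J(\xi_2)+\pi_I(\xi_1)f_I(\xi_2)\bigr]=(\mu_I-\mu_J)\,\xi_1\,\Omega,\tag{15}$$
where $\Omega=\prod_{c=1,2}(p_Ip_Jf)(\xi_c)$.

Now apply (9) to (14). The fraction in (9) is odd under $\xi_1\leftrightarrow\xi_2$. It therefore drops out of the terms $f_K(\xi_1)f_J(\xi_2)$, whose summed coefficients are symmetric in $K,J$. The odd part of $f_I(\xi_1)f_J(\xi_2)$ is $\frac12(\mu_J-\mu_I)(\xi_1-\xi_2)\Omega$. On this term the fraction produces $(\mu_J-\mu_I)\,\mathbb E\,\xi_1\Omega$, which cancels (15). What remains is (14) with $\mathcal D_k$ replaced by $h_k$.

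Both this expression and $\mathcal E_I$ are continuous on $\mu\ge0$ by dominated convergence, using $\|H\|_{\rm op}\le\frac12$ for the latter. We have proved the following.

**Theorem 1 (exact solution).** *For all $N,T\ge2$, $M\ge1$, $\gamma>0$, $\Lambda\ge0$ and $w$, the expected test loss is given by (2), with*
$$\boxed{\ \mathcal E_I=\sum_{R\not\ni I}\frac{c_k\,\mu_R}{N-1}\;\mathbb E\Bigl\{\Bigl[(N-1-k)f_I(\xi_1)+\sum_{K\in R}f_K(\xi_1)\Bigr]\Bigl[f(\xi_2)+h_k\!\!\sum_{J\notin R\cup I}\!\!\mu_Jf_J(\xi_2)\Bigr]\Bigr\}.\ }\tag{16}$$
*Here $k=|R|\le n-1$, $h_k$ is defined in (8), and $\mathbb E$ is the threefold integral (6)–(7).*

Every term is nonnegative, because $|\xi_1-\xi_2|\le m^2$ implies $h_k\ge0$.

The sum over subsets need not be enumerated. Let $e_k^{\mathcal I}$ be the $k$-th elementary symmetric polynomial in the $\mu_J$ with $J\notin\mathcal I$, and set $e_{-1}^{\mathcal I}=0$. Then, with $I,J,K$ distinct,
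$$\begin{aligned}(N-1)\mathcal E_I=\sum_kc_k\,\mathbb E\Bigl\{&(N-1-k)f_I(\xi_1)\Bigl[e_k^If(\xi_2)+h_k\sum_J\mu_Je_k^{IJ}f_J(\xi_2)\Bigr]\\&+\sum_K\mu_Kf_K(\xi_1)\Bigl[e_{k-1}^{IK}f(\xi_2)+h_k\sum_J\mu_Je_{k-1}^{IJK}f_J(\xi_2)\Bigr]\Bigr\}.\end{aligned}\tag{17}$$
As a check, the Taylor coefficient of $\mu_I\mu_J$ in $\mathcal E_I$, for $J\ne I$, is $NT(2N+3T+5)$. The same value follows from expanding (1) and using Wick's theorem.

## 4. Large-size limit

In this section $V$ exceeds a large absolute constant, and all implied constants are absolute. Functions without an argument are evaluated at $\xi_*=ab$. We put
$$s=2\sqrt{ab},\qquad\text{so that}\qquad\Delta=\sqrt{\nu^2+s^2}.$$
The symbol $\simeq$ means equality up to a factor $1+O(1/V)$. It is preserved by sums of nonnegative terms, so we can estimate (17) term by term. We write $\mathrm I_\nu,\mathrm K_\nu$ for the modified Bessel functions [18].

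### 4.1 The sum

We use the classical interpretation of generating functions with real zeros as Bernoulli sums [19]. If $\Sigma$ is a sum of independent Bernoulli variables with variance $\sigma^2\ge1$, and $l$ is an integer within $O(1)$ of its mean, then
$$\Pr(\Sigma=l)=(2\pi\sigma^2)^{-1/2}\bigl(1+O(\sigma^{-2})\bigr).\tag{18}$$
Indeed, the characteristic function of $\Sigma-l$ has modulus at most $e^{-2\sigma^2\sin^2(t/2)}$. For $|t|\le1$, its log-modulus is $-\sigma^2t^2/2+O(\sigma^2t^4)$ and its argument is $O(|t|+\sigma^2|t|^3)$. Its real part there is thus
$$e^{-\sigma^2t^2/2}+O(t^2+\sigma^2t^4+\sigma^4t^6)\,e^{-c\sigma^2t^2},$$
and Fourier inversion gives (18).

Put $j=n-1-k$, so that $c_k=(N-1)!\,(T-1)!/[\,j!\,(j+\nu)!\,]$. Let $\mathsf j$ be a random integer with weights proportional to $\xi_*^j/[\,j!\,(j+\nu)!\,]$. In terms of the positive zeros $z_{\nu,i}$ of the Bessel function $\mathrm J_\nu$, we have [18]
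$$\sum_{j\ge0}\frac{\xi^j}{j!\,(j+\nu)!}=\xi^{-\nu/2}\,\mathrm I_\nu(2\sqrt\xi)=\frac1{\nu!}\prod_i\Bigl(1+\frac{4\xi}{z_{\nu,i}^2}\Bigr).$$
So $\mathsf j$ is a Bernoulli sum, and its cumulants obey $|\kappa_3|\le\kappa_2\le\kappa_1$.

The mean of $\mathsf j(\mathsf j+\nu)$ is $\xi_*$. This identity and its derivative with respect to $\log\xi_*$ read
$$\kappa_1(\kappa_1+\nu)+\kappa_2=\xi_*,\qquad(2\kappa_1+\nu)\kappa_2+\kappa_3=\xi_* .$$
Since $\xi_*=(n-\rho)(n-\rho+\nu)=\omega\Delta$, they imply
$$0\le n-\rho-\kappa_1\le\tfrac12,\qquad g:=2\kappa_1+\nu=\frac{s\,\mathrm I_\nu'(s)}{\mathrm I_\nu(s)}\in[\Delta-1,\Delta],\qquad|\kappa_2-\omega|\le1 .\tag{19}$$

Next, let $\Sigma^{\mathcal I}$ be a sum of Bernoulli variables with means $\pi_J$, $J\notin\mathcal I$, independent of each other and of $\mathsf j$. Then
$$e_k^{\mathcal I}=\xi_*^{-k}f^{-2}\Pr(\Sigma^{\mathcal I}=k)\prod_{J\in\mathcal I}p_J .$$
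For $|\mathcal I|\le3$, the sum $\Sigma^{\mathcal I}+\mathsf j$ has mean $n+O(1)$ and variance $V+O(1)$. This remains true after conditioning on up to two Bernoulli summands of $\mathsf j$.

Let $q$ be a polynomial of degree at most two with nonnegative coefficients, and let $d\in\{0,1\}$. Expanding $q(\mathsf j)$ in the Bernoulli summands and applying (18) to each term gives
$$\sum_kc_k\,q(j)\,e^{\mathcal I}_{k-d}\simeq\mathcal A\;\xi_*^{d}\,\langle q(\mathsf j)\rangle\prod_{J\in\mathcal I}p_J,\qquad \mathcal A=\frac{(N-1)!\,(T-1)!\;\mathrm I_\nu(s)}{\xi_*^{(N+T)/2-1}f^2\sqrt{2\pi V}} .\tag{20}$$

### 4.2 The integral

Let $r\in\{0,1\}$, and let $\Theta$ be $p_I(\xi_1)$ or $p_I(\xi_1)p_J(\xi_2)$. We will prove
$$\mathbb E\bigl[m^{1-r}f(\xi_1)f(\xi_2)\,\Theta\bigr]\simeq\mathcal Z_r\,\Theta(\xi_*,\xi_*),\tag{21}$$
where
$$\mathcal Z_r=\frac{\sqrt{2\pi}\;\xi_*^{(N+T)/2}f^2}{(N-2)!\,(T-2)!\,V^{3/2}}\int_{\mathbb R}\frac{e^{\nu\zeta-s\cosh\zeta}}{(s\cosh\zeta)^r}\,d\zeta .$$
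We will also show that inserting $\psi^2$ on the left of (21) multiplies it by $O(1/V)$. The last integral equals $2\mathrm K_\nu(s)$ for $r=0$, and $\frac2s\int_s^\infty\mathrm K_\nu$ for $r=1$.

Two of the three directions in (7) are always sharply peaked. The third need not be, and we keep it exactly. By symmetry we may assume $N\le T$ in this subsection.

**Coordinates.** Write $\xi_c=\xi_*e^{t_c}$ with $t_{1,2}=\tau\pm\psi$. Define positive $a(t),b(t)$ by $a(t)b(t)=\xi_*e^t$ and $b(t)-a(t)=\nu$, so that $a(0)=a$ and $b(0)=b$. Put
$$\bar a=\sqrt{a(t_1)a(t_2)},\quad\bar b=\sqrt{b(t_1)b(t_2)},\quad\beta_1=\bar ae^{-\zeta},\quad\beta_2=\bar be^{\zeta}.$$
Then $d\beta_1\,d\beta_2=\beta_1\beta_2\,d\tau\,d\zeta$ at fixed $\psi$. At $\zeta=0$, Eq. (6) gives $m=a(t_1)+a(t_2)+\nu$ and $\partial_\zeta m=(\beta_2^2-\beta_1^2)/m=\nu$. Hence
$$\Xi=m-a(t_1)-a(t_2)-\nu-\nu\zeta$$
and $\partial_\zeta\Xi$ both vanish at $\zeta=0$, for all $t_1,t_2$.

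The left side of (21) is $\int|\sinh\psi|\,Q\,d\tau\,d\psi$ divided by $2(N-2)!\,(T-2)!$, where
$$Q=e^{-[\mathcal S(t_1)+\mathcal S(t_2)]/2}\,\Theta\,\Pi,\qquad\Pi=\int m^{-r}e^{-\Xi}\,d\zeta,$$
$$\mathcal S(t)=-2\log f(\xi_*e^t)+a(t)+b(t)-N\log a(t)-T\log b(t).$$
Both $a(t)$ and $b(t)$ have derivative $\omega(t)=a(t)b(t)/[a(t)+b(t)]$. It follows that $\mathcal S'(t)=\rho(\xi_*e^t)+a(t)-N$. Differentiating further, with $\omega'=\omega\,(1-2\omega/(a+b))$ and $\partial_t\pi_I=p_I\pi_I$, we get
$$\mathcal S'(0)=0,\qquad\mathcal S''(0)=V,\qquad|\mathcal S'''|\le\mathcal S'',\qquad\mathcal S''''=O(\mathcal S'').\tag{22}$$

**The factor $\Pi$ varies slowly.** Work in the box $|t_1|,|t_2|\le1$, where $m\asymp\beta_1+\beta_2$. Regard $m$ as a function of $\log\beta_1,\log\beta_2,\psi$. Every derivative of $m^2$ of bounded order is $O(m^2)$, and is $O(\beta_1m)$ if it involves $\log\beta_1$ or $\psi$. The corresponding derivatives of $m$ are therefore $O(m)$ and $O(\beta_1)$.

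At fixed $\zeta$, the first two $t$-derivatives of $\log\beta_1$ and $\psi$ are $O(1)$, while those of $\log\beta_2$ are $O(\bar a/\bar b)$. So the first two $t$-derivatives of $\partial_\zeta^2m$ are
$$O(\beta_1+m\bar a/\bar b)=O(\bar a\cosh\zeta).$$
Integrating twice from $\zeta=0$, those of $\Xi$ are $O(\Upsilon)$, where $\Upsilon=\bar a(\cosh\zeta-1)$. Those of $\log m$ are $O(1)$.

Let $\langle\cdot\rangle_r$ be the average over $\zeta$ with weight $m^{-r}e^{-\Xi}$. We have $|\partial_\zeta\log m|\le1$ and
$$\partial_\zeta^2m=\frac{2(\beta_1^2+\beta_2^2)}m-\frac{(\beta_2^2-\beta_1^2)^2}{m^3}\ge\frac{\beta_1^2+\beta_2^2}m\ge c\,\bar a\cosh\zeta .$$
Thus $\tanh(\zeta/2)\,\partial_\zeta\Xi\ge c\Upsilon$. Integrating the total derivative of $\tanh(\zeta/2)\,\Upsilon^lm^{-r}e^{-\Xi}$ yields
$$c\,\langle\Upsilon^{l+1}\rangle_r\le(l+\tfrac32)\langle\Upsilon^l\rangle_r\qquad(l=0,1).$$
Hence $\langle\Upsilon\rangle_r$ and $\langle\Upsilon^2\rangle_r$ are $O(1)$. It follows that the first two derivatives of $\log\Pi$ are $O(1)$ in the box. The same holds for $\log\Theta$.

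**Laplace's method.** By (22), in the box we have $Q(t)\le CQ(0)e^{-cV|t|^2}$ and
$$\log\frac{Q(t)}{Q(0)}=-\frac V2(\tau^2+\psi^2)+P_{\rm odd}(t)+O(|t|^2+V|t|^4),$$
where $P_{\rm odd}=O(|t|+V|t|^3)$ is an odd polynomial. On $|t|\le V^{-1/3}$, expand the exponential of the last two terms. The odd term integrates to zero. The remainder $O(|t|^2+V|t|^4+V^2|t|^6)$ gives a relative error $O(1/V)$, as does replacing $|\sinh\psi|$ by $|\psi|$. The rest of the box is negligible by the Gaussian bound.

Outside the box we use Prékopa's theorem that marginals of log-concave functions are log-concave [20]. By (6), $\log m$, and hence $m$, is convex in $(\log\beta_1,\log\beta_2,\psi)$. The factors $f$ and $p_I$ are log-concave in these variables too. So $Q$ is log-concave, and its bound on the boundary of the box extends to $Q(t)\le Q(0)e^{-c'V|t|}$ outside. This region is also negligible.

We conclude that
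$$\int|\sinh\psi|\,Q\,d\tau\,d\psi\simeq2\sqrt{2\pi}\,V^{-3/2}Q(0).$$
At $t=0$, a shift of $\zeta$ gives $\beta_{1,2}=\sqrt{\xi_*}\,e^{\mp\zeta}$ and $m=s\cosh\zeta$, which proves (21). The same bounds prove the claim about $\psi^2$.

**The mean of $m$.** Let $m_r=\langle m\rangle_r$ at $t=0$, where $m=\beta_1+\beta_2$. The two quantities
$$\partial_\zeta\Xi=(\beta_2-b)-(\beta_1-a),\qquad 2\Upsilon=(\beta_1-a)+\tfrac ab(\beta_2-b)$$
have mean $O(1)$, the first by integration by parts. Therefore $\beta_1-a$ and $\beta_2-b$ have mean $O(1)$, and
$$m_0=-\frac{s\,\mathrm K_\nu'(s)}{\mathrm K_\nu(s)}=\Delta+O(1),\qquad m_1=\frac{\mathcal Z_0}{\mathcal Z_1}=\frac{s\,\mathrm K_\nu(s)}{\int_s^\infty\mathrm K_\nu}=\Delta+O(1).\tag{23}$$

### 4.3 Result

The part of $h_k$ that is odd in $\psi$ is bounded by $\frac12(m+1)|\psi|$. Exchanging $\xi_1$ and $\xi_2$ changes $f_I(\xi_1)f_J(\xi_2)$ by a factor between $e^{-2|\psi|}$ and $e^{2|\psi|}$. So the odd part of this product is at most $|\psi|$ times its even part. The odd part of $h_k$ thus contributes at most $\frac12\mathbb E[(m+1)\psi^2f_I(\xi_1)f_J(\xi_2)]$ in absolute value, and Sec. 4.2 gives
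$$\mathbb E\bigl[h_kf_I(\xi_1)f_J(\xi_2)\bigr]\simeq\mathcal Z_1\,p_Ip_J\cdot\tfrac12(2j+\nu+1+m_1).$$

Put $\bar h=\frac12(g+1+m_1)$. By (19) and (23), $\bar h=\Delta+O(1)$ and $\bar h\ge\Delta/2$. Since $\omega\le\Delta/4$, it follows that $\xi_*/\bar h=\omega+O(1)$. Applying (20) and (21) to (17), we get
$$(N-1)\mathcal E_I\simeq\frac{\mathcal A\mathcal Z_1\bar h}{\xi_*}\,p_I\Bigl\{p_I\Bigl[a'\,\frac{\xi_*}{\bar h}+a''(v-v_I)\Bigr]+\sum_{K\ne I}v_K\Bigl[\frac{\xi_*}{\bar h}+v-v_I-v_K\Bigr]\Bigr\},$$
where $a'=\kappa_1+N-n$ and $a''=a'+\kappa_2/\bar h$. Both are positive and equal to $a+O(1)$.

Since $v_I\le p_I$, the braces equal $(V+O(1))\,(p_Ia+v+O(p_I))$. This is $\simeq V(p_Ia+v)$, because $p_Ia+v\ge p_IV$. Finally,
$$\frac{\mathcal A\mathcal Z_1\bar h}{\xi_*}=\frac{(N-1)(T-1)}{V^2}\,\mathrm I_\nu(s)\,\frac{g+1+m_1}{s}\int_s^\infty\mathrm K_\nu ,$$
and $T-1\simeq T$ because $V\le T$. Substituting the Bessel expressions for $g$ and $m_1$ and comparing with (4) proves our second theorem.

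**Theorem 2 (uniform large-size law).** *Define*
$$\boxed{\ \Psi_\nu(s)=\sqrt{\nu^2+s^2}\;\Bigl[\mathrm I_\nu(s)\mathrm K_\nu(s)+\Bigl(\mathrm I_\nu'(s)+\frac{\mathrm I_\nu(s)}s\Bigr)\int_s^\infty\mathrm K_\nu(t)\,dt\Bigr].\ }\tag{24}$$
*There are absolute constants $C,V_0$ such that, for all $N,T,M,\Lambda$ and $\gamma>0$ with $V\ge V_0$, and every $I$,*
$$\Bigl|\frac{\mathcal E_I}{\Psi_\nu(s)\,\mathcal E_I^{\rm pl}}-1\Bigr|\le\frac CV,\qquad\nu=|N-T|,\quad s=2\sqrt{ab}.\tag{25}$$
*Consequently $\langle\widehat{\mathcal L}\rangle=\widehat{\mathcal L}_{\rm planar}\,\Psi_\nu(s)\,(1+O(1/V))$ for every teacher, with the same constant.*

## 5. Discussion

### 5.1 Ridgeless limit

Suppose $\operatorname{rank}\Lambda>n$ and let $\gamma\to0$. Then $\rho\to n$ and $s\asymp\sqrt\gamma$. The small-argument forms of the Bessel functions, together with $\int_0^\infty\mathrm K_0=\pi/2$, give
$$\Psi_0\to\frac\pi2,\qquad\Psi_1\sim\log\frac1s,\qquad\Psi_\nu\to\frac\nu{\nu-1}\quad(\nu\ge2).$$
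At $N=T$, the planar formula therefore has the correct $\gamma^{-1/2}$ divergence, but its coefficient is too small by a factor tending to $\pi/2$ at large size. At $|N-T|=1$ it predicts a finite limit, whereas the true loss diverges. For $\nu\ge2$ we recover the familiar inverse Wishart denominator $\nu-1$.

This limit also shows that the order of the error in (25) cannot be improved. Take $T=2N$, with $2N$ equal positive eigenvalues and one null mode $I=0$. By App. A, $\mathcal E_0-1$ tends to the least squares variance $N/(T-N-1)$. Meanwhile $\Psi_\nu\mathcal E_0^{\rm pl}\to T/(T-N-1)$ and $V\to N/2$. The relative error tends to $1/T=1/(4V)$.

### 5.2 Role of regularization

The Wronskian identity $s(\mathrm I_\nu'\mathrm K_\nu-\mathrm I_\nu\mathrm K_\nu')=1$ turns (24) into
$$\Psi_\nu(s)=\frac\Delta{g+m_0}\Bigl(1+\frac{g+1}{m_1}\Bigr).$$
By (19) and (23),
$$\Psi_\nu(s)\ge\frac\Delta{2\Delta+C},\qquad\Psi_\nu(s)=1+O(1/\Delta)\quad(\Delta\to\infty).\tag{26}$$
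So the formula of Ref. [3] holds for every spectrum, with relative error $O(1/V+1/\Delta)$, once $V$ and $\Delta$ are large. Since $\Delta^2=(N-T)^2+4\xi_*$, either a mismatch between $N$ and $T$ or sufficient regularization removes the Bessel correction.

### 5.3 Scaling law for the optimal test loss

Let $\lambda_I=\lambda_+I^{-1-\alpha}$ with $\alpha>0$ and $M\ge2n$. Constants in this subsection depend only on $\alpha$. Write $\pi_I=\lambda_I/(\lambda_I+\kappa)$, where $\kappa=M\gamma/(\sigma_u^2\xi_*)$. As $\gamma$ ranges over $(0,\infty)$, $\rho$ ranges over $(0,n)$.

First, $V\ge cn$ for every $\gamma$. If $\rho\le n/2$, then $\omega\ge(n-\rho)/2\ge n/4$. In general $\rho<n$ forces $\pi_{2n}<\frac12$, that is, $\kappa>\lambda_{2n}$. Hence $p_I\ge c$ for $I>n/4$. If $\rho>n/2$, this gives $v\ge c(\rho-n/4)\ge cn/4$. **For power-law data, Theorem 2 therefore has relative error $O(1/\min(N,T))$, uniformly in the ridge parameter and the teacher.**

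Now take the isotropic teacher, set $\lambda_+=1$, and measure losses in units of $\sigma_w^2/2M$. The planar loss is
$$\ell=\frac{NT\kappa v}{V\Delta}=\frac{NT\kappa}{\Delta+ab/v}.$$
Put $k_\alpha=\frac{\pi/(1+\alpha)}{\sin(\pi/(1+\alpha))}$. Comparison with an integral gives $\rho\le k_\alpha\kappa^{-1/(1+\alpha)}$. At $\rho=n/2$ we have $\Delta=\max(N,T)$, so $\ell$ and $\ell\Psi$ are $O(n^{-\alpha})$ there.

If $\Delta\le\varepsilon n$ with $\varepsilon$ small, then $\rho>n/2$ and $v\ge cV$. By (26) and $\kappa>\lambda_{2n}$, both $\ell$ and $\ell\Psi$ are then at least $cn^{1-\alpha}/(\varepsilon n+C)$. For small fixed $\varepsilon$ and large $n$, both infima can therefore be restricted to $\Delta\ge\varepsilon n$, where $\Psi=1+O(1/n)$. The true and planar optimal losses thus agree up to a factor $1+O(1/n)$.

It remains to evaluate the spectral sums. Let $\delta=1/n+(n/M)^\alpha$. The summands of $\rho$ and $v$ are bounded and unimodal in $I$, and their tails beyond $M$ sum to $O(M^{-\alpha}/\kappa)=O(n\delta)$. Replacing sums by integrals gives
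$$\rho=k_\alpha\kappa^{-1/(1+\alpha)}+O(n\delta),\qquad v=\frac\rho{1+\alpha}+O(n\delta).$$
For $\rho\ge\varepsilon n$, it follows that
$$\ell=\frac{k_\alpha^{1+\alpha}\,NT}{\rho^\alpha\,[(1+\alpha)ab+\rho\Delta]}\,(1+O(\delta)).$$
The range $\rho<\varepsilon n$ is irrelevant to the infimum of either side. Indeed, $V\Delta\le ab+\rho\Delta\le NT$, so in that range the displayed fraction is at least $c(\varepsilon n)^{-\alpha}$. The same bound holds for $\ell\ge\kappa v=\sum_I\lambda_Ip_I^2$, because $p_I\ge\frac12$ for $I\ge2\varepsilon n$.

**Corollary.** *For the isotropic teacher and power-law data, as $n\to\infty$ and $n/M\to0$, uniformly in $N/T$,*
$$\inf_{\gamma>0}\langle\widehat{\mathcal L}\rangle=\frac{\sigma_w^2\lambda_+}{2M}\,\inf_{0<\rho<n}\frac{k_\alpha^{1+\alpha}\,NT\,\rho^{-\alpha}}{(1+\alpha)NT-\alpha(N+T)\rho+(\alpha-1)\rho^2}\;\Bigl[1+O\Bigl(\frac1n+\frac{n^\alpha}{M^\alpha}\Bigr)\Bigr].$$

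The infimum on the right is the one evaluated in Ref. [3]; for $\alpha=1$ it equals $\frac{\pi^2}4(\frac1N+\frac1T)$. The scaling law found there thus holds for the finite model, including its constant.

## 6. Duality

For the isotropic teacher, sum (16) against $\mu_I$ and collect the terms with the same set $S=R\cup I$. Each $f_K(\xi_1)$ with $K\in S$ has total coefficient $(N-1-k)+k$, which cancels the denominator. With $k=|S|-1$,
$$\langle\widehat{\mathcal L}\rangle=\frac{\sigma_w^2\gamma}{2\sigma_u^2}\sum_{S\ne\emptyset}c_k\,\mu_S\;\mathbb E\Bigl\{\sum_{I\in S}f_I(\xi_1)\Bigl[f(\xi_2)+h_k\sum_{J\notin S}\mu_Jf_J(\xi_2)\Bigr]\Bigr\}.\tag{27}$$
This is the finite-size counterpart of the main formula of Ref. [3]. Each of its terms is symmetric under $N\leftrightarrow T$, which acts on the integral by $\beta_1\leftrightarrow\beta_2$.

The symmetry even holds in distribution. After averaging over the teacher and the test point, the loss is proportional to $\|A-AZHU^{\mathsf T}A\|^2$. Exchanging $U$ and $Z$, as in the duality transformation of Ref. [3], transposes this matrix and preserves its Frobenius norm.

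## 7. Conclusions

The model of Maloney, Roberts and Sully can be solved without a large-size limit. The solution shows that the corrections to the planar answer are of two kinds. One is a universal factor, confined to the double descent peak and independent of the teacher. The rest is of relative order $1/V$ for every spectrum.

Our results concern the mean loss with Gaussian data and weights. We leave open whether Theorem 2 extends to other distributions, and whether higher moments of the loss have similar positive representations.

## Appendix A. Effect of label noise

Add independent noise of mean zero and variance $\sigma_\epsilon^2$ to the training labels. The expected test loss increases by $\frac12\sigma_\epsilon^2\langle\|HU^{\mathsf T}A\|^2\rangle$.

Adjoin a latent mode $I=0$ with $\lambda_0=0$. This does not change $H$. Row $0$ of $\mathcal G$ is a unit coordinate vector minus $Z_{0\cdot}HU^{\mathsf T}A$. These two vectors are orthogonal, and the Gaussian row $Z_{0\cdot}$ is independent of $HU^{\mathsf T}A$. Hence $\mathcal E_0=1+\langle\|HU^{\mathsf T}A\|^2\rangle$, and
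$$\langle\widehat{\mathcal L}\rangle+\frac{\sigma_\epsilon^2}2=\frac12\sum_I\lambda_Iw_I^2\,\mathcal E_I+\frac{\sigma_\epsilon^2}2\,\mathcal E_0 .$$
Theorem 1 evaluates the right side exactly. Theorem 2 applies to it with the same factor $\Psi_\nu(s)$. The left side is the loss measured against equally noisy test labels.

Noise breaks the duality in a definite direction. For $I=0$, the first bracket of (16) is $f(\xi_1)\bigl[N-1-\sum_{K\in R}\pi_K(\xi_1)\bigr]$. Thus
$$\mathcal E_0=\mathcal F-\frac{\mathcal F'}{N-1},$$
where $\mathcal F$ and $\mathcal F'$ are symmetric in $N,T$, and $\mathcal F'>0$ if $\Lambda\ne0$. For the isotropic teacher with $\sigma_\epsilon>0$ and $\Lambda\neq0$, it follows that
$$\langle\widehat{\mathcal L}\rangle(N,T)<\langle\widehat{\mathcal L}\rangle(T,N)\qquad\text{whenever }2\le N<T .$$
At every $\gamma>0$, it is strictly better to spend the larger of the two numbers on samples.
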